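# Certified Dictionary Fine-Tuning from Compressive Samples at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—A dictionary can be fine-tuned on the compressive samples of the image it is meant to recover. The sparse codes then depend on the sampling matrices, and the error on the samples no longer reflects the error on the image. *Can fine-tuning be certified for an arbitrary image and an arbitrary sparse coder, without withholding any sample from the coder?* We show that it can, for Gaussian sampling with any number of measurements per block and an arbitrarily small amount of noise or dither. With high probability, our dictionary update never increases the true error. On an image of $N$ blocks, it comes within $\tilde O(1/(\lambda N))$ of the best update available to an oracle that sees the image, where $\lambda$ is the smallest nonzero eigenvalue of the Gram matrix of the codes. The guarantee holds over any number of iterations on the same samples. It improves the $O(N^{-1/2})$ penalty of Aghagolzadeh and Radha and removes the independence that their analysis requires. Lower bounds show that the one-step rate is optimal up to logarithms.**

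***Index Terms*—Blind compressed sensing; dictionary learning; self-supervised recovery; Stein's identity.**

## I. Introduction

In block Compressed Sensing (CS), each block $x_j\in\mathbb R^n$ of an image is observed through $m$ random measurements $y_j=\Phi_jx_j$. A sparse coder computes a code $\alpha_j\in\mathbb R^p$, and the block is recovered as $D\alpha_j$ for a dictionary $D$. *Fine-tuning* starts from an off-the-shelf dictionary $D^{(0)}$ and alternates between coding and updating $D$. At iteration $t$, the quantity that matters is the unobservable *oracle error*
$$h_t(D)=\frac1{nN}\sum_{j=1}^N\|x_j-D\alpha_j^{(t-1)}\|^2,\qquad h_t^*=\min_Dh_t(D).$$

Aghagolzadeh and Radha [1] analyzed such a scheme, called JEDI. Their Theorem 7 says that the error on the measurements concentrates around $h_t(D)$. For the dictionary step, their main estimate [1, (62)] then reads
$$h_t(D^{(t)})-h_t^*\le(1-\bar\kappa_t^{-1})\big(h_t(D^{(t-1)})-h_t^*\big)+O(N^{-1/2}).\tag{1}$$
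Here $\bar\kappa_t$ is the condition number of the Gram matrix of the codes, and the remainder depends on its smallest eigenvalue.

The concentration inequality behind (1) needs residuals that are independent of the $\Phi_j$. JEDI splits the measurements within an iteration, but it reuses them across iterations and computes its output codes from all of them.

This dependence matters. Take $D=I_n$, $m<n$, and blocks with no zero entries. Basis pursuit then has zero error on the measurements and positive oracle error. The additional geometric factor that [1, (62)] attributes to the coding step cannot hold for all images either: on i.i.d. standard Gaussian pixels, every method has expected error at least $1-m/n$.

### A. Prior art

Other guarantees fall into three groups.

*1) Dictionary learning theory:* Nguyen, Soni and Hegde [2] prove local convergence from incomplete samples. They assume an incoherent generating dictionary, random sparse codes, a close initialization, and fresh samples at each step. The multitask bounds of [3] need no generating dictionary, but contain a term that does not vanish as $N\to\infty$ with $m$ fixed.

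*2) Measurement splitting:* Cross-validation [4] and self-supervised splitting losses [5], [6] obtain independence by withholding measurements. They evaluate a decoder that sees a proper subset of the data, and they leave it no measurement when $m=1$.

*3) Stein-type estimates:* Generalized SURE [7] estimates only the error in the row space of $\Phi_j$. ENSURE [8], the work closest to ours in aim, averages over random operators. Its derivation explicitly neglects the dependence of the error on the operator [8, proof of Lemma 1]. Bellec [9] handles this dependence by Gaussian integration by parts in the design matrix. His results concern convex M-estimators, and their accuracy relies on many measurements of one signal.

### B. Our contributions

*1) A risk estimate without splitting:* We estimate the full oracle error of any bounded measurable coder that uses all $m\ge1$ measurements. The coder is a black box and may be discontinuous. The bound is polynomial in the dimensions and only polylogarithmic in the inverse noise level. We know of no earlier result of this kind.

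*2) A faster rate, with no risk of harm:* We replace (1) by
$$h_t(D^{(t)})\le\min\big\{h_t(D^{(t-1)}),\ h_t^*+\tilde O\big(1/(\lambda_tN)\big)\big\}\quad\text{for all }t\text{ simultaneously},\tag{2}$$
where $\lambda_t$ is the smallest nonzero eigenvalue of the Gram matrix. The contraction term is gone, and the exponent of $N$ is doubled. No sparsity model, incoherence or good initialization is assumed.

*3) Lower bounds:* For one step, the dependence on $n,m,p,N$ is optimal up to logarithms when the codes are well conditioned. The dependence on $\lambda_t$ cannot be removed, even for a single atom.

Several ingredients are borrowed. We use Stein's identity [10] and its second-order form [11]. Randomly probing a black box goes back to Monte Carlo SURE [12], and rotating Gaussian noise into independent parts is used in [13]. Adding noise to a design matrix and extrapolating is the idea of SIMEX [14]. We control data reuse by description length [15], and we minimize a worst-case change from a baseline as in [16]. The new elements are the probe (6), its analysis, and the resulting upper and lower bounds.

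### C. Paper organization

Section II gives the model and the algorithm. Section III proves the main theorem, and Section IV proves the lower bounds. Section V concludes. A derivative computation is deferred to Appendix A.

### D. Notation

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of any array and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. For a random matrix $X$, the strong and weak norms are
$$|X|_{\rm s}=(\mathrm E\|X\|^2)^{1/2},\qquad |X|_{\rm w}=\sup_{\|B\|\le1}(\mathrm E\langle B,X\rangle^2)^{1/2}.$$
The symbols $C,C_0,c_0$ denote positive absolute constants, and $C$ may change from line to line. The notation $\tilde O$ describes the dependence on $N$ and $\lambda$, up to logarithms.

## II. Problem Statement

### A. Images, measurements and coders

The blocks $x_1,\dots,x_N$ are deterministic, and $1\le m\le n$. We observe $\Phi_j$ and
$$y_j=\Phi_jx_j+e_j.$$
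The entries of $\Phi_j\in\mathbb R^{m\times n}$ are $\mathcal N(0,1/m)$, those of $e_j$ are $\mathcal N(0,\nu_j^2/m)$, and all are independent. The levels $\nu_j$ may be unknown. We assume known bounds $R$ and $\nu>0$ with
$$\|x_j\|^2+\nu_j^2\le R^2,\qquad \nu_j\ge\nu.\tag{3}$$
Noiseless data are discussed in Section II-D.

Let $\Theta$ be a finite set of coder settings. For every $\theta\in\Theta$ and $j$, fix in advance a measurable map $f_{\theta,j}:\mathbb R^{m\times n}\times\mathbb R^m\to\mathbb R^p$ with $\|f_{\theta,j}\|\le A$. Examples are the Lasso and orthogonal matching pursuit with dictionary $\theta$, clipped at norm $A$. Put $\alpha_{\theta,j}=f_{\theta,j}(\Phi_j,y_j)$ and
$$S_\theta=\frac1N\sum_j\alpha_{\theta,j}\alpha_{\theta,j}^T,\qquad J_\theta=\frac1N\sum_jx_j\alpha_{\theta,j}^T,\qquad E_0=\frac1{nN}\sum_j\|x_j\|^2.$$
The oracle error is
$$h_\theta(D)=\frac1{nN}\sum_j\|x_j-D\alpha_{\theta,j}\|^2=E_0+\frac{\langle D,DS_\theta\rangle-2\langle D,J_\theta\rangle}n.\tag{4}$$
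Let $h_\theta^*$ be its minimum. Let $\lambda_\theta$ be the smallest nonzero eigenvalue of $S_\theta$, with $\lambda_\theta=\infty$ if $S_\theta=0$. Since $S_\theta$ is observed and $E_0$ cancels in comparisons, only $J_\theta$ must be estimated.

### B. Probing the coder

Set
$$L=\log\frac{emNR}\nu,\qquad\sigma^2=\frac{\nu^2}{R^2mN},\qquad K=\lceil\log_2(2N)\rceil.$$
Then $L\ge1$, $\sigma\le1$, $\log(1/\sigma)\le L$ and $K\le2L$. For a given block and setting, normalize by
$$G=\sqrt m\,\Phi_j,\qquad y=\sqrt m\,y_j/R,\qquad f(G,y)=A^{-1}f_{\theta,j}(G/\sqrt m,\,Ry/\sqrt m).$$

A *probe at level* $c\in(0,1/4]$ uses four independent draws:

- a standard Gaussian matrix $\Psi$ of the same size as $G$;
- a standard Gaussian vector $z\in\mathbb R^m$;
- a scalar $\zeta$ with density $m\zeta^{m-1}$ on $[0,1]$;
- an exponential variable $\xi$ with mean $L$.

Define
$$v=\sigma^2\sinh^2\xi,\quad s=\sigma^2+v,\quad\tau=cv,\quad a=(1+\tau)^{-1/2},\quad\omega=2Le^{\xi/L-mv}\sqrt{sv}.\tag{5}$$
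With $G'=a(G+\sqrt\tau\Psi)$ and $M=G-\Psi/\sqrt\tau$, the probe is
$$Z_c=\omega M^T\Big[y\,f\big(G',\tfrac{\zeta y}a+\sqrt s\,z\big)^T-\frac a{2\sqrt s}\,z\,f\big(G',\tfrac ya+\sqrt s\,z\big)^T\Big].\tag{6}$$

For $1\le i\le K$, let
$$\vartheta_i=\frac{(2i-1)\pi}{4K},\qquad c_i=\frac{\sin^2\vartheta_i}4,\qquad w_i=\frac{(-1)^{i-1}\cot\vartheta_i}K.$$
Let $\bar Z_{j,c}$ be the average of $m^2$ probes of block $j$ at level $c$. The draws are independent across blocks and probes. They are made once and shared by all $\theta$. Our estimates are
$$\hat J_\theta=\frac{RA}N\sum_{j=1}^N\sum_{i=1}^Kw_i\bar Z_{j,c_i},\qquad\hat h_\theta(D)=\frac{\langle D,DS_\theta\rangle-2\langle D,\hat J_\theta\rangle}n.\tag{7}$$
Computing $\hat J_\theta$ takes $2Km^2$ coder calls per block.

### C. Stein-Adjusted Fine-Tuning (SAFT)

For $\delta\in(0,1)$, put $u=\log(4|\Theta|/\delta)$ and
$$r=C_0RAL^2\left(\sqrt{\frac{n/m+u}N}+\frac{L\sqrt{mn}\,u}N\right).\tag{8}$$
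The update of a dictionary $D$ under setting $\theta$ is
$$D^+\in\arg\min_{D'}\ \hat h_\theta(D')+\frac{4r}n\|D'-D\|.\tag{9}$$
If $\|\hat J_\theta-DS_\theta\|\le2r$, or if no minimizer exists, take $D^+=D$. Otherwise $D^+=D+(\hat J_\theta-DS_\theta)(S_\theta+\mu I_p)^{-1}$, where $\mu>0$ solves the scalar equation $\mu\|D^+-D\|=2r$.

**Algorithm 1 (SAFT).** Let $\Theta$ be the set of dictionaries stored in a fixed format with $b$ bits per entry, so that $|\Theta|\le2^{npb}$. Start from $\theta_0=D^{(0)}\in\Theta$ and retain the pair $(\theta^\circ,D^\circ)=(\theta_0,D^{(0)})$. For $t=1,\dots,T$:

1. Compute the codes with setting $\theta_{t-1}$, using all measurements.
2. Obtain $D^{(t)}$ from $D^{(t-1)}$ by (9) with $\theta=\theta_{t-1}$.
3. Replace the retained pair by $(\theta_{t-1},D^{(t)})$ if
$$\hat h_{\theta_{t-1}}(D^{(t)})+\tfrac{2r}n\big(\|D^{(t)}\|+\|D^\circ\|\big)<\hat h_{\theta^\circ}(D^\circ).$$
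4. Let $\theta_t$ be an element of $\Theta$ nearest to $D^{(t)}$.

Return the blocks $D^\circ\alpha_{\theta^\circ,j}$.

### D. Remarks on the noise

For noiseless data, the receiver can add its own Gaussian dither before coding. Taking $\nu=RN^{-10}$, for example, keeps $L=O(\log(emN))$. The guarantees, including the off-the-shelf baseline, then refer to codes computed from the dithered data.

No dither is needed if each normalized coder $f$ is $\Lambda$-Lipschitz in $y$, with $\Lambda\ge1$. The noise floor is used only to prove (13). For such coders, (13) holds directly with $\sigma=1/(\Lambda\sqrt mN)$, and the rest of the analysis applies with $L=\log(emN\Lambda)$.

## III. Mathematical Analysis of SAFT

### A. Preliminaries

**Theorem 1.** *Assume (3), and let $C_0$ in (8) be a sufficiently large absolute constant. With probability at least $1-\delta$, the following hold simultaneously for all $\theta\in\Theta$ and all $D,D'\in\mathbb R^{n\times p}$.*

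*(a) The oracle error is estimated uniformly:*
$$|\hat h_\theta(D)+E_0-h_\theta(D)|\le\frac{2r}n\|D\|.$$

*(b) Whenever the update moves, it strictly lowers the oracle error:*
$$h_\theta(D^+)\le h_\theta(D)-\frac{2r}n\|D^+-D\|.$$

*(c) The update nearly matches the oracle:*
$$h_\theta(D^+)\le\min\Big\{h_\theta^*+\frac{9r^2}{n\lambda_\theta},\ \ h_\theta(D')+\frac{6r}n\|D'-D\|\Big\}.$$

For Algorithm 1, let $h_0=h_{\theta_0}(D^{(0)})$ be the off-the-shelf error. For $t\ge1$, write $h_t=h_{\theta_{t-1}}(D^{(t)})$, $h_t^*=h^*_{\theta_{t-1}}$ and $\lambda_t=\lambda_{\theta_{t-1}}$.

**Corollary 2.** *With probability at least $1-\delta$, for all $t\ge1$,*
$$h_t\le\min\Big\{h_{\theta_{t-1}}(D^{(t-1)}),\ h_t^*+\frac{9r^2}{n\lambda_t}\Big\}.$$
*On the same event, the oracle error of the retained recovery never increases. For every $T$, the returned image has error at most*
$$\min\Big\{h_0,\ \min_{t\le T}h_t+\frac{8r}n\max_{t\le T}\|D^{(t)}\|\Big\}.$$

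Since $r^2=\tilde O(1/N)$, this gives (2). The proof has three steps:

- We compute the mean of a probe exactly. It is analytic in the level $c$, however irregular the coder is.
- We extrapolate to $c=0$, where the mean is the desired cross moment.
- We bound the fluctuations, at a cost that is only logarithmic in $1/\sigma$.

Until Section III-E we fix one block and one setting, and we absorb the noise into the matrix. Put $d=n+1$, append the standard Gaussian column $\sqrt m\,e_j/\nu_j$ to $G$, and let $x=(x_j,\nu_j)/R\in\mathbb R^d$. Then
$$y=Gx,\qquad\rho:=\|x\|\le1.$$
Extend $\Psi$ by an independent Gaussian column, and let $f$ ignore the last column of its matrix argument. The first $n$ rows of the resulting $d\times p$ matrix (6) form the probe that the algorithm computes.

Since $dv/d\xi=2\sqrt{sv}$, the weight $\omega$ satisfies
$$\mathrm E[\omega\,\phi(v)]=\int_0^\infty e^{-mv}\phi(v)\,dv\tag{10}$$
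whenever the integral converges absolutely. Also $e^\xi=(\sqrt s+\sqrt v)/\sigma$, so $e^{\xi/L}\le e(1+2\sqrt v)$. Therefore
$$\omega(1+\tau^{-1/2})(1+s^{-1/2})\le2eL(1+2\sqrt v)e^{-v}(\sqrt v+c^{-1/2})(1+\sqrt s)\le\frac{CL}{\sqrt c}.\tag{11}$$
In particular, probes have moments of all orders.

### B. The mean of a probe

Let $F(s)=\mathrm Ef(G,Gx+\sqrt s\,z)$ for $s\ge0$. Our target is $xF(0)^T=\mathrm E[xf(G,y)^T]$.

**Lemma 3.** *We have $\mathrm EZ_c=xQ(c\rho^2)^T$, where*
$$Q(w)=F(\sigma^2)+\frac w{1+w}\big(\varphi(w)-F(\sigma^2)\big),\qquad\varphi(w)=\int_0^\infty\frac{me^{-mv/(1+w)}}{1+w}F(\sigma^2+v)\,dv.$$

*Proof:* It suffices to treat scalar $f$. Fix $v$ and let $W=a\sqrt\tau M$. The pair $(G',W)$ is an orthogonal transformation of $(G,\Psi)$, so $G'$ and $W$ are independent standard Gaussian matrices. Moreover,
$$Y:=y/a=G'x+\sqrt\tau\,Wx.$$
Let $V:\mathbb R^m\to\mathbb R^m$ be smooth, with $V$ and $\nabla V$ of polynomial growth. Stein's identity in $W$ gives
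$$a\,\mathrm E[M^TV(Y)\mid G']=x\,\mathrm E[\operatorname{div}V(Y)\mid G'].\tag{12}$$

Put $k(Y)=\mathrm E_zf(G',Y+\sqrt s\,z)$. This function is smooth with bounded derivatives, and $\mathrm Ek(Y)=F(s+\tau\rho^2)$. After averaging over $z$ and $\zeta$, the bracket in (6) equals $a(V_1(Y)-V_2(Y))$, where
$$V_1(Y)=Y\int_0^1m\zeta^{m-1}k(\zeta Y)\,d\zeta,\qquad V_2=\tfrac12\nabla k.$$
Their divergences are
$$\operatorname{div}V_1=m\int_0^1\frac{d}{d\zeta}\big[\zeta^mk(\zeta Y)\big]d\zeta=mk(Y),\qquad\operatorname{div}V_2=\tfrac12\Delta k=\partial_sk.$$
Let $\eta=1+c\rho^2$, so that $s+\tau\rho^2=\sigma^2+\eta v$. By (10), (12) and integration by parts,
$$\mathrm EZ_c=x\int_0^\infty e^{-mv}(mF-F')(\sigma^2+\eta v)\,dv=x\Big[\varphi(c\rho^2)-\frac{\varphi(c\rho^2)-F(\sigma^2)}\eta\Big].$$
This equals $xQ(c\rho^2)$. ■

### C. Removing the bias

**Lemma 4.** *We have $\sum_i|w_i|c_i^{-1/2}\le10K$ and*
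$$\Big\|\sum_iw_i\,\mathrm EZ_{c_i}-xF(0)^T\Big\|\le\frac{26K}N.$$

*Proof:* Since $\sin\vartheta_i\ge(2i-1)/(2K)$, we have $|w_i|c_i^{-1/2}\le8K/(2i-1)^2$. Summing proves the first claim. It follows that $\sum_i|w_i|\le5K$.

The points $1-8c_i=\cos2\vartheta_i$ are the zeros of the Chebyshev polynomial $T_K$. The values at $1$ of their Lagrange basis polynomials are
$$\frac1{T_K'(\cos2\vartheta_i)(1-\cos2\vartheta_i)}=w_i.$$
Hence $\sum_iw_iP(c_i)=P(0)$ for every polynomial $P$ of degree less than $K$.

The function $Q$ is holomorphic on $\operatorname{Re}w>-1$. On $|w|\le1/2$ we have $\|\varphi(w)\|\le|1+w|/\operatorname{Re}(1+w)\le3$, so $\|Q(w)\|\le5$. By Cauchy's estimates, its Taylor polynomial of degree $K-1$ approximates it on $[0,1/4]$ within $10\cdot2^{-K}$. Thus
$$\Big\|\sum_iw_iQ(c_i\rho^2)-F(\sigma^2)\Big\|\le50K2^{-K}\le\frac{25K}N.$$

Finally, $f$ ignores the last column of $G$. So $F(s)$ is an average of Gaussian convolutions in $y$ with variance $s+x_d^2\ge\nu^2/R^2$. Differentiating the Gaussian density gives
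$$\|F'(s)\|\le\frac{\mathrm E\big|\|z\|^2-m\big|}{2(s+x_d^2)}\le\frac{\sqrt mR^2}{\nu^2}.$$
Consequently,
$$\|F(\sigma^2)-F(0)\|\le1/N.\tag{13}$$
Lemma 3 completes the proof. ■

### D. Non-asymptotic bounds for the fluctuations

**Lemma 5.** *The average $\bar Z_c$ of $m^2$ probes satisfies*
$$|\bar Z_c|_{\rm s}\le CL\sqrt{\frac d{mc}},\qquad|\bar Z_c|_{\rm w}\le\frac{CL}{\sqrt c},\qquad\big\|\,\|\bar Z_c\|\,\big\|_{\psi_1}\le CL\sqrt{\frac{md}c}.$$

*Proof:* **Step 1: a single probe.** Let $B$ have $d$ rows. By (11), $\|B^TZ_c\|$ is at most
$$\frac{CL}{\sqrt c}\big(\|B^TG^Ty\|+\|B^TG^Tz\|+\|B^T\Psi^Ty\|+\|B^T\Psi^Tz\|\big).$$
The same expression bounds $|\langle B,Z_c\rangle|$ when $B$ is $d\times p$. We have
$$\mathrm E\|B^TG^Ty\|^2=(m^2+m)\|B^Tx\|^2+m\rho^2\|B\|^2,$$
and each of the other three terms has second moment at most $m\|B\|^2$. Taking $B=I_d$ gives $|Z_c|_{\rm s}\le CL\sqrt{md/c}$. Taking $\|B\|\le1$ gives $|Z_c|_{\rm w}\le CLm/\sqrt c$.

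The operator norms of $G$ and $\Psi$ have sub-Gaussian norm $O(\sqrt d)$, while $\|y\|$ and $\|z\|$ have sub-Gaussian norm $O(\sqrt m)$. This proves the $\psi_1$ bound.

Given $G$, the probes are i.i.d., so averaging divides conditional variances by $m^2$. Hence $\bar Z_c-\mathrm E[Z_c\mid G]$ satisfies the first two bounds. It remains to prove them for
$$\mathrm E[Z_c\mid G]=\int_0^\infty e^{-mv}(U_v-V_v)\,dv,$$
where $U_v$ and $V_v$ are the two terms of $Z_c/\omega$, averaged over $\Psi,z,\zeta$.

**Step 2: the first term.** Write $f_1$ for the first coder value in (6). Then
$$U_v=G^Ty\,\mathrm E[f_1^T\mid G]-\tau^{-1/2}\,\mathrm E[\Psi^Ty\,f_1^T\mid G].$$
Given $G$, the coordinates of $\Psi^Ty/\|y\|$ are orthonormal random variables. Bessel's inequality therefore bounds the norm of the last expectation by $\|y\|$. Thus
$$|U_v|_{\rm s}\le C\sqrt{md}+\sqrt{m/\tau},\qquad|U_v|_{\rm w}\le Cm+\sqrt{m/\tau}.$$
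We use the integrals
$$\int_0^\infty\frac{e^{-mv}}{\sqrt v}\,dv=\sqrt{\frac\pi m},\qquad\int_0^\infty\frac{e^{-mv}}{\sqrt{sv}}\,dv\le5L,\tag{14}$$
where the second follows by splitting at $\sigma^2$ and $1$. The contribution of $U_v$ is then at most $C(\sqrt{d/m}+c^{-1/2})$ in the strong norm and $Cc^{-1/2}$ in the weak norm.

**Step 3: the second term.** Treating $y$ as a free variable, define
$$g(G,y)=\mathrm E_{\Psi,z}f\big(a(G+\sqrt\tau\Psi),\,y/a+\sqrt s\,z\big),\qquad q=\nabla_yg\in\mathbb R^{m\times p}.$$
Let $\bar g(G)=g(G,Gx)$ and $\bar q(G)=q(G,Gx)$. Put
$$\Gamma_{lk}=\sum_{i=1}^m\Big(G_{il}-\frac\partial{\partial G_{il}}\Big)\bar q_{ik},\qquad\mathcal L\bar g=\Delta\bar g-G\cdot\nabla\bar g.$$
Appendix A proves that, along the path $(s,\tau)=(\sigma^2+v,cv)$,
$$V_v=x(\partial_s\bar g)^T+\frac{a^2}2\Gamma,\tag{15}$$
$$\frac{d\bar g}{dv}=(1+c\rho^2)\,\partial_s\bar g+\frac{ca^2}2\big(\mathcal L\bar g+2\Gamma^Tx\big).\tag{16}$$

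In the variables $(G/\sqrt\tau,\ y/(a\sqrt s))$, the function $g$ is the standard Gaussian convolution of a function of norm at most $1$. By Bessel's inequality for Hermite polynomials of degrees one and two, its first and second derivative arrays in these variables have norms at most $1$ and $\sqrt2$.

Since $s\ge\tau$, the linear map $G\mapsto(G/\sqrt\tau,\ Gx/(a\sqrt s))$ has operator norm at most $a^{-1}\sqrt{2/\tau}$. Hence, pointwise,
$$a\|\nabla\bar g\|\le\sqrt{\frac2\tau},\quad a^2\|\nabla^2\bar g\|\le\frac3\tau,\quad a\|\bar q\|\le\frac1{\sqrt s},\quad a^2\|\nabla\bar q\|\le\frac2{\sqrt{s\tau}}.$$

We now use the second-order Stein identity [11]. For a standard Gaussian vector $\gamma$ and a smooth bounded field $H$ with bounded derivative,
$$\mathrm E\big(\gamma\cdot H(\gamma)-\operatorname{div}H(\gamma)\big)^2=\mathrm E\|H\|^2+\mathrm E\operatorname{Tr}\big((\nabla H)^2\big)\le\mathrm E\|H\|^2+\mathrm E\|\nabla H\|^2.$$
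We apply it in four ways:

- to each column $\bar q_k$ of $\bar q$, as a function of column $l$ of $G$, to bound $\Gamma_{lk}$;
- to $\bar qB^T$, to bound $\langle B,\Gamma\rangle$;
- to $\bar q_kx^T$, to bound $(\Gamma^Tx)_k$;
- to $\nabla\bar g_k$, to bound $\mathcal L\bar g_k$.

Summing over the free indices gives
$$a^2|\Gamma|_{\rm s}\le\sqrt{\frac ds}+\frac2{\sqrt{s\tau}},\qquad a^2\max\{|\Gamma|_{\rm w},|\Gamma^Tx|_{\rm s}\}\le\frac1{\sqrt s}+\frac2{\sqrt{s\tau}},\qquad a^2|\mathcal L\bar g|_{\rm s}\le\sqrt{\frac2\tau}+\frac3\tau.\tag{17}$$
By (14), the term $a^2\Gamma/2$ in (15) contributes at most $C(\sqrt{d/m}+L/\sqrt c)$ in the strong norm and $CL/\sqrt c$ in the weak norm.

**Step 4: cancellation across scales.** It remains to show that
$$\Big|\int_0^\infty e^{-mv}\,\partial_s\bar g\,dv\Big|_{\rm s}\le CL.$$
Differentiating the Gaussian density gives $\|\partial_s\bar g\|\le\sqrt m/\sigma^2$. So the range $v\le v_0:=\sigma^2/m$ contributes at most $1$.

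For $v\ge v_0$, solve (16) for $\partial_s\bar g$. Since $\|\bar g\|\le1$, integration by parts bounds the contribution of $d\bar g/dv$ by $2$. By (17), the remaining integrand has strong norm at most $Ce^{-mv}(v^{-1/2}+v^{-1})$. Its integral over $[v_0,\infty)$ is at most $CL$. ■

### E. Putting it all together

We use Adamczak's inequality [17, Theorem 4], applied to linear functionals of norm at most one. For independent centered random matrices $X_1,\dots,X_N$, with probability at least $1-4e^{-u}$,
$$\Big\|\sum_jX_j\Big\|\le2\Big(\sum_j|X_j|_{\rm s}^2\Big)^{1/2}+2\Big(u\sum_j|X_j|_{\rm w}^2\Big)^{1/2}+Cu\Big\|\max_j\|X_j\|\Big\|_{\psi_1}.\tag{18}$$
The last norm is at most $C\log(2N)\max_j\big\|\,\|X_j\|\,\big\|_{\psi_1}$.

*Proof of Theorem 1:* Fix $\theta$. For block $j$, let $X_j$ consist of the first $n$ rows of $\sum_iw_i\bar Z_{j,c_i}-xf(G,y)^T$. These matrices are independent, and
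$$\hat J_\theta-J_\theta=\frac{RA}N\sum_jX_j.$$
Lemmas 4 and 5 give
$$\|\mathrm EX_j\|\le\frac{CL}N,\quad|X_j|_{\rm s}\le CL^2\sqrt{\frac nm},\quad|X_j|_{\rm w}\le CL^2,\quad\big\|\,\|X_j\|\,\big\|_{\psi_1}\le CL^2\sqrt{mn}.$$
Apply (18) to $X_j-\mathrm EX_j$ and take a union bound over $\Theta$. With probability at least $1-\delta$,
$$\|\hat J_\theta-J_\theta\|\le r\quad\text{for all }\theta\in\Theta.\tag{19}$$

The rest of the proof is deterministic, and we drop the subscript $\theta$. Part (a) follows from (4), (7) and (19).

Let $\Upsilon(D')=\hat h(D')-\hat h(D)+\frac{4r}n\|D'-D\|$. By (19),
$$\frac{2r}n\|D'-D\|\le\Upsilon(D')-\big(h(D')-h(D)\big)\le\frac{6r}n\|D'-D\|.$$
Since $h\ge0$, the function $\Upsilon$ is coercive, so (9) has a minimizer. The inequality $\Upsilon(D^+)\le\Upsilon(D)=0$ gives (b). The inequality $\Upsilon(D^+)\le\Upsilon(D')$ gives the second bound in (c).

The optimality condition for (9) yields $\|D^+S-\hat J\|\le2r$, and hence $\|D^+S-J\|\le3r$. A minimizer $D^*$ of $h$ satisfies $D^*S=J$. Therefore
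$$n\big(h(D^+)-h^*\big)=\|(D^+-D^*)S^{1/2}\|^2\le\frac{\|(D^+-D^*)S\|^2}\lambda\le\frac{9r^2}\lambda.\qquad\blacksquare$$

*Proof of Corollary 2:* Theorem 1 is uniform in $\theta$ and $D$, so it applies to the data-dependent iterates. This proves the first claim.

By part (a), every replacement in Step 3 of the algorithm lowers the oracle error. If iterate $t$ is rejected, part (a) gives
$$h_{\theta^\circ}(D^\circ)\le h_t+\frac{4r}n\big(\|D^{(t)}\|+\|D^\circ\|\big).$$
These two facts prove the remaining claims. ■

## IV. Lower Bounds and Discussion

### A. Well-conditioned codes

For a single coder setting, fixed $\delta$, $N\ge m^2$ and $\lambda=A^2/p$, Theorem 1(c) gives
$$h(D^+)-h^*=O\Big(L^6\,\frac{R^2p}{mN}\Big).$$
The next result matches this up to logarithms when $N\ge np/m$. For smaller $N$, it matches the trivial bound $R^2/n$ attained by the zero dictionary.

**Proposition 6.** *Let $m\le n/2$, let $p$ divide $N$, and let $\nu_j=\nu\le R/2$. There is a coder with $\lambda=A^2/p$ such that, for every estimator $\hat D$, some image obeying (3) satisfies*
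$$h(\hat D)-h^*\ge\frac{c_0R^2}{n+\log N}\min\Big\{1,\frac{np}{mN}\Big\}$$
*with probability at least $1/2$.*

*Proof:* Divide the blocks into $p$ groups of size $k=N/p$. Give the blocks of group $i$ the code $A$ times the $i$th coordinate vector. With $\bar x_i$ the group mean and $D_i$ the $i$th atom,
$$h(D)-h^*=\frac1{np}\sum_i\|AD_i-\bar x_i\|^2.$$
In group $i$, draw $x_j=\mu_i+\xi_j$, where all $\mu_i$ and $\xi_j$ are independent $\mathcal N(0,\beta^2I_n)$. Choose $\beta^2=R^2/(C(n+\log N))$, so that (3) holds with probability at least $3/4$. Reveal the noiseless measurements to the estimator. Conditionally on them and on the $\Phi_j$, the means $\bar x_i$ are independent Gaussians with covariances $\Sigma_i$.

Fix a group, and let $P_j$ project onto the row space of $\Phi_j$. For a unit vector $w$, put $\pi_w=k^{-1}\sum_j\|P_jw\|^2$. Consider the perturbation $(w,-P_1w,\dots,-P_kw)$ of $(\mu_i,\xi_1,\dots,\xi_k)$. It leaves the measurements unchanged, has squared norm $1+k\pi_w$, and changes $w^T\bar x_i$ by $1-\pi_w$. Thus
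$$w^T\Sigma_iw\ge\beta^2\frac{(1-\pi_w)^2}{1+k\pi_w}.$$

Over an orthonormal eigenbasis of $\Sigma_i$, the average of $\pi_w$ is $m/n$. So at least $n/3$ eigenvectors have $\pi_w\le3m/(2n)\le3/4$. Their eigenvalues are at least $\beta_*^2:=\frac{\beta^2}{40}\min\{1,\frac n{km}\}$.

A shift can only decrease the Gaussian probability of a centered ball, and $\Pr\{\chi^2_l\ge l/10\}\ge3/4$ for every $l\ge1$. Hence $h(\hat D)-h^*\ge\beta_*^2/30$ with probability at least $3/4$. Intersecting with (3) and averaging over the prior yields the required fixed image. ■

### B. Conditioning is unavoidable

For least squares with independent noise, the excess prediction error depends on the number of features and not on their conditioning. This fails when the codes depend on the measurements.

**Proposition 7.** *Let $n=2$, $m=p=A=1$, $R=5$ and $\nu_j=N^{-4}$. There is a coder such that, for all large $N$ and every estimator $\hat D$, some image obeying (3) has*
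$$\lambda\asymp N^{-1/2}\quad\text{and}\quad h(\hat D)-h^*\ge c_0N^{-1/2}$$
*with probability at least $0.4$.*

*Proof:* Define the planar sets
$$\Omega=([-3,-1]\cup[1,3])\times[-3,3],\qquad\Omega_+=[-2,2]\times[1,2],\qquad\Omega_-=-\Omega_+.$$
Let $\epsilon=10^{-3}N^{-1/2}$. Under hypothesis $\pm$, draw the blocks independently from $(1-\epsilon)\,\mathrm{Unif}(\Omega)+\epsilon\,\mathrm{Unif}(\Omega_\pm)$.

Given $\Phi$, a uniform block on a set gives $\Phi x$ a density at $y$ equal to the length of the chord cut by $\{x:\Phi x=y\}$, divided by $\|\Phi\|$ times the area. There are two kinds of lines:

- A line missing both segments $\{\pm2\}\times[-2,2]$ cuts equal chords from $\Omega_+$ and $\Omega_-$.
- A line meeting one of these segments passes through the center of a unit disc contained in $\Omega$. It cuts length at least $2$ from $\Omega$ and at most $5$ from each of $\Omega_\pm$.

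The two conditional densities therefore satisfy $|p_+-p_-|\le30\epsilon\,p_-$. The $\chi^2$-divergence of the full samples is at most $(1+900\epsilon^2)^N-1$, so their total variation distance is below $0.02$. Adding noise cannot increase it.

Let the code be $1$ if the line $\{x:\Phi x=y\}$ meets both segments $[-\frac12,\frac12]\times\{\pm3\}$, and $0$ otherwise. Such a line misses $\Omega$. Without noise, blocks with code $1$ therefore lie in $\Omega_\pm$, and each block has code $1$ with probability a fixed positive multiple of $\epsilon$. So $\lambda$, the fraction of these blocks, is of order $\epsilon$ with probability $1-o(1)$.

The noise shifts the intercepts at heights $\pm3$ by $N^{-4}$ times a Cauchy variable. This shift exceeds $N^{-2}$ in size with probability $O(N^{-2})$, and the noiseless intercepts have bounded densities. Thus no code changes, with probability $1-O(1/N)$.

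We have $h(D)-h^*=\frac\lambda2\|D-\bar x\|^2$, where $\bar x\in\Omega_\pm$ is the mean of the blocks with code $1$. Under one of the hypotheses, the second coordinate of $\hat D$ fails to have the correct sign with probability at least $0.49$. In that case $\|\hat D-\bar x\|\ge1$. Averaging over the prior gives a fixed image. ■

On this example, starting from $D=0$, both bounds in Theorem 1(c) give excess error $\tilde O(N^{-1/2})$. Both are therefore attained up to logarithms.

### C. Scope

The results require Gaussian sampling and do not cover inpainting. The penalty is additive and scales with $R^2$, rather than with the current error. As in [1], the benchmark is the oracle update for the current codes, and we do not claim convergence to a globally best dictionary.

Unlimited reuse of the samples adds $O(npb)$ to $u$. We have not shown that this term is necessary. The constants are not optimized, and we make no claim about practical performance at any particular image size.

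## V. Conclusion

Perturbing the sampling matrix together with the measurements reveals the true recovery error of an arbitrary block coder, up to a constant that cancels in comparisons. This includes the error in the null space, and no measurement has to be withheld. With high probability, the resulting fine-tuning method is never worse than off-the-shelf recovery. Each of its updates is within $\tilde O(1/(\lambda N))$ of the oracle's, and this rate cannot be improved beyond logarithms.

## Appendix A: Proof of (15) and (16)

It suffices to treat scalar $f$. For $s,\tau>0$, the function $g$ is smooth. Write $(\operatorname{div}_Gq)_l=\sum_i\partial q_i/\partial G_{il}$, with $y$ held fixed. Differentiating the Gaussian kernels gives
$$q=\frac{\mathrm E[zf]}{a\sqrt s},\qquad\operatorname{div}_Gq=\frac{\mathrm E[\Psi^Tzf]}{a\sqrt{s\tau}},\qquad\partial_sg=\frac{a^2}2\Delta_yg.$$
Hence $V_v=\frac{a^2}2(G^Tq-\operatorname{div}_Gq)$ at $y=Gx$. The chain rule gives
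$$\Gamma=G^Tq-\operatorname{div}_Gq-x\,\Delta_yg,$$
which proves (15).

The noise in the matrix argument of $f$ has variance $1-a^2$, and $da/d\tau=-a^3/2$. Consequently,
$$\partial_\tau g=\frac{a^2}2\big(\Delta_Gg-G\cdot\nabla_Gg+y\cdot q\big).$$
At $y=Gx$, the chain rule also gives
$$\mathcal L\bar g=\Delta_Gg+2x^T\operatorname{div}_Gq+\rho^2\Delta_yg-G\cdot\nabla_Gg-y\cdot q,$$
$$\Gamma^Tx=y\cdot q-x^T\operatorname{div}_Gq-\rho^2\Delta_yg.$$
Combining the last three identities,
$$\partial_\tau\bar g=\rho^2\,\partial_s\bar g+\frac{a^2}2\big(\mathcal L\bar g+2\Gamma^Tx\big).$$
Since $d/dv=\partial_s+c\,\partial_\tau$, this proves (16). ■
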